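# Statistical Matching of Dependent Users with Unequal Pseudonym Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Services often protect user data with pseudonyms that are renewed from time to time. Takbiri, Houmansadr, Goeckel and Pishro-Nik showed that dependence weakens this protection. Among $n$ users with binary data, a group of $s$ dependent users is identified once all pseudonyms last $n^{2/s+\alpha}$ samples, whereas independent users are safe up to $n^{2-\alpha}$. We ask how far the requirement that *all* pseudonyms be long-lived can be relaxed. One member of each group keeps her pseudonym for $m$ samples, and the other members renew theirs simultaneously every $\ell$ samples. The data are i.i.d. in time, the joint laws of the groups are drawn from a continuous positive density, and the adversary knows the groups and the marginals but not the joint laws. For pairs over any finite alphabet, we find the exact exponent of $m$ at which the long-lived user passes from perfect privacy to no privacy. For binary pairs it is $2$ when $\ell=1$ and drops to $3/2$ at $\ell=2$. For $\ell\sim\tau\log n$ it decreases continuously to $1$, along a curve determined by Sibson's mutual information. For binary groups of any fixed size $s$, it is $2$ for $\ell=1$, $1+1/s$ for $2(s-1)\le\ell=o(\log n)$, and $2/s$ for $\ell=\omega(\log n)$.

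**Index Terms:** Anonymization, information-theoretic privacy, inter-user dependence, pseudonym lifetime, Sibson mutual information.

## I. Introduction

Navigation, health and recommendation services work best when they can follow a user over time. A long trace also reveals the user's statistics, and an adversary who holds statistical profiles can match them to anonymized traces. The usual remedy is to renew pseudonyms, at some cost in utility. Users weigh this cost differently, so one person may keep a pseudonym for a long time while her friends change theirs constantly.

For $n$ independent users with $r$-valued i.i.d. data, the critical pseudonym lifetime is $n^{2/(r-1)}$ [2]. Takbiri et al. [1] showed that, in dependent groups of size $s$, a lifetime of $n^{2/((r-1)s)+\alpha}$ already destroys privacy. Their adversary reconstructs the association graph from the traces and then matches whole groups to profiles. Later papers treat further data models [3], known Gaussian covariances [4], and profiles given as training traces [5]. All of them assign the same lifetime to every user.

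This leaves open how much of the attack survives when only the target is long-lived. Her friends' data then arrive as short words, mixed with the words of many other users, and there may be no graph to reconstruct.

We answer this question for pairs, and in the short- and long-lifetime regimes for larger groups. The conclusion of [1] holds unchanged when the friends' pseudonyms last only $\omega(\log n)$ samples. It fails below $(1-\epsilon)(\log n)/I$ samples, where $I$ is the mutual information between the target and her friends. Much shorter pseudonyms can still do harm. With binary data, a friend who keeps each pseudonym for two samples lowers the target's safe lifetime from $n^2$ to $n^{3/2}$. Every attack we give is matched by a perfect-privacy bound with the same exponent.

Our attack correlates one user's activity with pooled outputs and subtracts the background, an idea from statistical disclosure attacks on mixes [6], [7]. Detecting dependence between two unmatched samples is studied in [8], and $(\log n)/I$ is the known row length for matching correlated databases [9]. For the privacy bounds we combine the crowd argument of [2] with the blanket decomposition of the shuffle model [10]. Leakage from a single shuffle with fixed distributions is analyzed in [11]. Here the shuffle is repeated polynomially often, and likelihood ratios can exceed the size of the pool. We handle this by a truncation of the kind used in soft covering [12] and importance sampling [13]. Sibson's information of orders between $1$ and $2$ also appears in [12].

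The results are stated in Sections III–V and proved in the appendices.

## II. Framework

Fix $r,s\ge2$. Put $\mathcal A=\{0,\dots,r-1\}$, $d=r-1$ and $c=s-1$. Logarithms are natural.

*Association Graph:* The $n$ users form $N=n/s$ independent groups of size $s$. Each group has one *slow* member and $c$ *fast* members. User 1 is the slow member of group 1, and $X_1(k)$ is her sample at time $k$.

*Data Samples Model:* The samples of group $g$ are i.i.d. in time with law $P_g$ on $\mathcal A^s$. We write a sample as $(X,Z)$, where $X$ is the slow symbol and $Z=(Z_1,\dots,Z_c)$ lists the fast symbols. The marginals are $p_g$ and $q_{g,1},\dots,q_{g,c}$, and $W_g(z|x)$ is the law of $Z$ given $X$.

The $P_g$ are drawn independently from a density $f$ on the open simplex $\Delta$ of positive laws. We assume that $f$ is continuous and positive, and that the vector of the $s$ marginals has a bounded density. For example, one may draw the marginals as in [1] and then draw the joint law uniformly among those with these marginals.

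*Anonymization Model:* As in [1], the adversary sees one window of $m$ samples. Slow users keep their pseudonyms throughout the window. Fast users receive fresh, uniformly permuted pseudonyms in each *epoch* of $\ell$ samples, where $\ell$ divides $m$. The observation $\mathbf Y$ thus consists of the $N$ slow traces in random order and, for each epoch, the *pool*: the multiset of the $cN$ length-$\ell$ words of the fast users. There is no obfuscation. We assume that
$$m=n^{\mu+o(1)}\ \ (\mu>0),\qquad \ell/\log n\to\tau\in[0,\infty].$$

*Adversary Model:* The adversary knows the groups, which users are slow, and the list $\mathbf p$ of all users' marginals. It may know $f$. It does not know the joint laws or the permutations.

The threshold can depend on $P_1$, so we state the definitions of [1] conditionally on an event $P_1\in\mathcal K$. Taking $\mathcal K=\Delta$ gives the usual notions.

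**Definition 1.** User 1 has *perfect privacy on $\mathcal K$* if $I(X_1(k);\mathbf Y\mid\mathbf p,\,P_1\in\mathcal K)\to0$ for every fixed $k$. She has *no privacy on $\mathcal K$* if, for every fixed $k$, some estimator of $X_1(k)$ from $(\mathbf Y,\mathbf p)$ has vanishing error probability given $P_1\in\mathcal K$.

**Definition 2.** A function $\mu^*$ on $\Delta$ is the *privacy exponent* if the following holds for every $\mu$ and every nonempty open $\mathcal K\subseteq\Delta$. User 1 has perfect privacy on $\mathcal K$ when $\mu<\mu^*$ throughout $\mathcal K$, and no privacy on $\mathcal K$ when $\mu>\mu^*$ throughout $\mathcal K$.

For $P\in\Delta$ and $t>0$, Sibson's mutual information [14] is
$$I_{1+t}(X;Z)=\frac{1+t}{t}\log\sum_z\Big(\sum_x p(x)W(z|x)^{1+t}\Big)^{1/(1+t)}.$$
It is nondecreasing in $t$ and tends to $I_1=I(X;Z)$ as $t\to0$. For $\tau<\infty$ define
$$\gamma(P)=\max_{0\le t\le1}\ t\,\big(1-\tau I_{1+t}(X;Z)\big),\tag{1}$$
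and for $\tau=\infty$ put $\gamma=0$. Thus $\gamma=1$ when $\tau=0$. For finite $\tau$, we have $\gamma=0$ exactly when $\tau I(X;Z)\ge1$.

## III. Impact of a Friend's Pseudonym Lifetime on Privacy

In this section $s=2$.

### A. i.i.d. Two-State Model

**Theorem 1.** Let $r=s=2$. If $\ell=1$, the privacy exponent is $2$. If $\ell\ge2$, it is
$$\mu^*(P)=1+\frac{\gamma(P)}2 .$$

*Discussion:* The exponent is $2$ for independent users [2], and the attack of [1] works above $1$. Theorem 1 describes the passage from one value to the other.

A slow trace reveals its owner's marginal to within $m^{-1/2}$. The proof shows that the pools reveal her friend's marginal to within about $(n^\gamma/m)^{1/2}$. Privacy is lost when the product of these precisions falls below $1/n$.

The jump at $\ell=2$ has a simple cause. Correlating a slow trace with single-sample pools estimates $\operatorname{Cov}(X,Z)$, for which the adversary has no profile. Two-sample words also give $\operatorname{Cov}(X,Z)\,\mathbb P(Z=1)$. The ratio of the two quantities is the friend's marginal.

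As an example, take uniform marginals and $\mathbb P(X\ne Z)=0.1$. The exponent is approximately $3/2-0.247\,\tau$ for $\tau\le1.78$. It then bends and reaches $1$ at $\tau\approx2.72$.

### B. i.i.d. $r$-State Model

**Theorem 2.** Let $s=2$ and $r\ge3$. For every $\ell\ge1$, the privacy exponent is
$$\mu^*(P)=\min\Big\{\frac2{r-1},\ \frac1{r-1}+\frac{\gamma(P)}2\Big\}.$$

*Discussion:* On larger alphabets, a friend with $\ell=o(\log n)$ leaves the exponent for independent users intact. She lowers it exactly when $\gamma<2/(r-1)$. It equals the exponent $1/(r-1)$ of [1] once $\tau I(X;Z)\ge1$.

## IV. Privacy in Larger Groups

**Theorem 3.** For every fixed $s\ge2$, the privacy exponent is as follows.

| Alphabet | Lifetime of the fast pseudonyms | $\mu^*$ |
|---|---|---|
| $r=2$ | $\ell=1$ | $2$ |
| $r=2$ | $2(s-1)\le\ell=o(\log n)$ | $1+1/s$ |
| $r\ge3$ | $\ell=o(\log n)$ | $2/(r-1)$ |
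| $r\ge2$ | $\ell=\omega(\log n)$ | $2/((r-1)s)$ |

*Discussion:* The last row shows that, in our model, Theorems 1 and 2 of [1] need a polynomial lifetime for only one member of the group. The second row shows what sub-logarithmic lifetimes achieve. As $s$ grows, the exponent tends to $1$ instead of $0$, but it stays well below the value $2$ for independent users.

## V. Achieving Perfect Privacy with Short-Lived Pseudonyms

The perfect-privacy statements above, except for the case $r=2$, $\ell=1$, follow from one bound. It rests on the following estimate of how well a pool hides a small change in the law of one word.

**Lemma 1.** Let $\nu,w,w'$ be positive laws on a finite set, with $|w'/w-1|\le\zeta$. Let $\mathsf R_w$ be the law of the multiset formed by one draw from $w$ and $M-1$ draws from $\nu$, all independent. Then
$$\chi^2(\mathsf R_{w'}\|\mathsf R_w)\le12\,\zeta^2J,\qquad J=\sum_z w(z)\min\Big\{1,\frac{w(z)}{M\nu(z)}\Big\}.$$

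**Theorem 4.** For all $r,s\ge2$ and all $\ell$, user 1 has perfect privacy on every nonempty open $\mathcal K$ throughout which
$$\mu<\mu_0(P):=\min\Big\{\frac2d,\ \frac{2/d+c\,\gamma(P)}s\Big\}.\tag{2}$$

*Discussion:* If $\tau I(X;Z)<1$, then $\gamma>0$ and $\mu_0>2/(ds)$. So for every group size, the conclusion of [1] fails when the friends' lifetime is below $(1-\epsilon)(\log n)/I(X;Z)$. The proof uses the positivity of $f$ near laws under which $X$ and $Z$ are independent. Groups with such laws supply the words that cover everyone else's.

## VI. Conclusion

A user's safe pseudonym lifetime depends on the lifetimes chosen by the people with whom she is correlated. For pairs we have determined this dependence at the level of exponents. For $s\ge3$, two ranges remain open: $\ell=\Theta(\log n)$, and binary data with $2\le\ell<2(s-1)$. Theorem 4 holds in both, but we have not matched it with an attack. Markov traces and obfuscation are not treated here.

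## Appendix A: Proofs of Perfect Privacy

### A. Proof of Lemma 1

List the $M$ words in random order, and put $\omega=w/\nu$ and $\xi=w'/w-1$. Relative to $\nu^{M}$, the two laws have densities $A$ and $A+U$, where
$$A=\frac1M\sum_i\omega(z_i),\qquad U=\frac1M\sum_i\omega(z_i)\xi(z_i).$$
Hence $\chi^2=\mathbb E[U^2/A]$, with expectation under $\nu^M$. Since $|U|\le\zeta A$, we have $\chi^2\le\zeta^2$. We may therefore assume $J<1/12$.

Split $A=A'+A''$, $U=U'+U''$ and $J=J'+J''$ according to whether $\omega\le M$ or $\omega>M$. Then $\mathbb EA''=J''$, $\operatorname{Var}A'\le J'$ and $\operatorname{Var}U'\le\zeta^2J'$. Also $|\mathbb EU'|=|\mathbb EU''|\le\zeta J''$, because $\mathbb EU=0$.

Since $\mathbb EA'\ge3/4$, Chebyshev's inequality gives $\mathbb P(A<1/2)\le16J'$. On that event $U^2/A\le\zeta^2/2$. On its complement, $U^2/A\le4U'^2+2\zeta^2A''$. Therefore
$$\chi^2\le8\zeta^2J'+4\zeta^2(J'+J''^2)+2\zeta^2J''\le12\zeta^2J.\qquad\blacksquare$$

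### B. Proof of Theorem 4

*Step 1: Localization.* Write
$$P=p\otimes q_1\otimes\cdots\otimes q_c+R,$$
where the table $R$ has zero one-dimensional marginals. We use $(p,q,R)$ as coordinates. They differ from affine coordinates by a shear, so the Jacobian is constant.

For a positive law $\psi$ on $\mathcal A^c$, let
$$\Lambda(P;t,\psi)=\log\sum_{x,z}p(x)W(z|x)^{1+t}\psi(z)^{-t}.$$
The choice $\psi(z)\propto(\sum_xp(x)W(z|x)^{1+t})^{1/(1+t)}$ gives $\Lambda=tI_{1+t}$.

Condition (2) is equivalent to $\mu+c(\mu-\gamma(P))_+<2/d$. By continuity of $\Lambda$, each point of $\mathcal K$ has a neighborhood and a number $\gamma_0\ge0$ such that
$$\mu+c(\mu-\gamma_0)_+<2/d\tag{3}$$
and one of the following holds:

- $\gamma_0=0$;
- $\tau<\infty$, and for some fixed $t\in(0,1]$ and $\psi$, we have $t-\tau\Lambda(P;t,\psi)\ge\gamma_0$ on the neighborhood.

The set $\mathcal K$ is a countable union of non-overlapping closed coordinate boxes, each inside such a neighborhood. Revealing the box of $P_1$ can only increase the mutual information, which is at most $\log r$. Given $\mathbf p$, the box is independent of $X_1(k)$. By dominated convergence, it suffices to treat one box. On it, $f$ and all entries of $P$ are bounded below.

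Fix an integer $K$. Below, constants $C$ may depend on the box, on $\psi$ and on $K$.

*Step 2: A crowd of similar groups.* Divide the box into congruent cells whose sides have order
$$\delta_1=n^{-\mu/2-\epsilon},\qquad\delta_2=n^{-(\mu-\gamma_0)_+/2-\epsilon},\qquad\delta_3=n^{-\epsilon}$$
in the $p$, $q$ and $R$ coordinates respectively. By (3), for small $\epsilon>0$ every cell has prior probability $\omega(1/n)$. So, with probability $1-o(1)$, at least $K-1$ other groups lie in the cell of $P_1$. Let $\mathcal G$ consist of group 1 and the first $K-1$ of them.

Give the adversary the cell, the set $\mathcal G$, and $P_g$ for all $g\notin\mathcal G$. Given this side information, the laws in $\mathcal G$ are i.i.d. from $f$ restricted to the cell. By uniform continuity of $f$, we may take them uniform on the cell, at a cost $o(1)$ in total variation. The tables $R_g$, $g\in\mathcal G$, are then i.i.d. and independent of the marginals.

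*Step 3: An ideal experiment.* Let $(\bar p,\bar q)$ be the average of $(p_g,q_g)$ over $\mathcal G$. Let $\bar P_g$ have coordinates $(\bar p,\bar q,R_g)$; it lies in the same cell. In the ideal experiment the adversary receives the same $\mathbf p$ and side information, but each $g\in\mathcal G$ generates its data from $\bar P_g$.

Given $\mathbf p$ and the side information, the $K$ data arrays are now i.i.d., and $\mathbf Y$ depends on them only through their multiset. Given that multiset as well, the law of $X_1(k)$ is the empirical law of $K$ independent draws from $\bar p$. Write $O$ for $\mathbf p$, the side information and $\mathbf Y$ together. By convexity,
$$\mathbb E\,\big\|\operatorname{Law}(X_1(k)\mid O)-p_1\big\|_1\le\sqrt{r/K}+o(1).\tag{4}$$

The left side is the $\ell_1$ distance between $\operatorname{Law}(O,X_1(k))$ and the law obtained by redrawing $X_1(k)$ from $p_1$. It therefore changes by $o(1)$ if the joint law changes by $o(1)$ in total variation. Step 4 shows that the real and ideal joint laws are this close, so (4) holds in the real experiment too.

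Discard the side information, let $n\to\infty$, and then let $K\to\infty$. The posterior law of $X_1(k)$ converges to $p_1$ in mean. Uniform continuity of entropy now gives perfect privacy.

*Step 4: The two experiments are close.* Condition on all the $P_g$, and replace $P_g$ by $\bar P_g$ for one $g\in\mathcal G$ at a time. It suffices to show that each replacement changes the law of $(X_1(k),\mathbf Y)$ by $o(1)$, uniformly. The entries of $P_g$ and $\bar P_g$ differ by $O(\delta_2)$.

If $\gamma_0=0$, then $\delta_2=\delta_1$. The relative entropy between the laws of the complete data is at most $Cm\delta_1^2\to0$, and Pinsker's inequality finishes the step.

Otherwise $\ell=O(\log n)$. Call a group $j\notin\mathcal G$ a *blanket group* if
$$W_j(z|x)\ge\Big(1-\frac1{2\ell}\Big)\psi(z)\quad\text{for all }x,z.$$
This holds whenever $P_j$ is within $1/(C\ell)$ of $\mathrm{uniform}\otimes\psi$, which has prior probability at least $\ell^{-(r^s-1)}/C$. Put $M=\lceil n/(\log n)^{r^s}\rceil$. With probability $1-o(1)$ there are at least $4M$ blanket groups.

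Regard the fast data of a group in one epoch as a single word in $(\mathcal A^c)^\ell$. For a blanket group, $W_j^\ell(\cdot|x)\ge\frac12\psi^\ell$ for every slow word $x$. Its fast word can thus be generated by tossing a fair coin and, on heads, drawing from $\psi^\ell$ independently of everything else. Except with probability $me^{-M/2}$, every epoch has at least $M$ heads. Designate the first $M$ of these words in each epoch.

Consider the record consisting of:

- the coins, and all slow traces with their owners' names;
- for each epoch, the multiset of the $M$ designated words together with the fast word of group $g$;
- all other fast words, with names.

The pair $(X_1(k),\mathbf Y)$ can be generated from this record. The slow trace of $g$ contributes $mD(\bar p\|p_g)\le Cm\delta_1^2$ to the relative entropy between the two laws of the record. Given the slow traces and the coins, the epochs are independent, and only the multisets depend on the law of group $g$.

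In an epoch where the slow word of $g$ is $x$, apply Lemma 1 to the $M+1$ words with
$$\nu=\psi^\ell,\qquad w=W_g^\ell(\cdot|x),\qquad w'=\bar W_g^\ell(\cdot|x),\qquad\zeta=C\ell\delta_2 .$$
We have $\min\{1,u\}\le u^t$, and $\bar p^{\,\ell}\le2p_g^\ell$ for large $n$. Hence
$$\mathbb E_{x\sim\bar p^\ell}J\le2M^{-t}e^{\ell\Lambda(P_g;t,\psi)}\le n^{-\gamma_0+o(1)}.$$
Since $D\le\chi^2$, the chain rule bounds the total relative entropy by
$$Cm\delta_1^2+C\,\frac m\ell\,\ell^2\delta_2^2\,n^{-\gamma_0+o(1)}\le n^{-2\epsilon+o(1)}.$$
Pinsker's inequality completes the proof. $\blacksquare$

### C. The Case $r=2$, $\ell=1$

**Lemma 2.** Let $S,S'$ take values in $\{0,\dots,L\}$, with $\operatorname{Law}(S)\ge b\operatorname{Bin}(L,\frac12)$ for some $b>0$. Let $B\sim\operatorname{Bin}(M,\frac12)$ be independent of them. Then
$$\chi^2(S'+B\,\|\,S+B)\le C_{L,b}\Big(\frac{(\mathbb ES'-\mathbb ES)^2}M+\frac1{M^2}\Big).$$

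*Proof.* Represent $S$ and $S'$ as the numbers of plus signs in exchangeable vectors in $\{\pm1\}^L$. Relative to the uniform law, the difference of their laws has density $\sum_{i=1}^La_ie_i$, where $e_i$ is the $i$th elementary symmetric polynomial. Here $|a_i|\le2$ and $a_1=2(\mathbb ES'-\mathbb ES)/L$.

Append $M$ fair signs and symmetrize. The density becomes $\sum_ia_i\binom Li\binom{L+M}i^{-1}e_i$ on $\{\pm1\}^{L+M}$. By orthogonality, its second moment is $\sum_ia_i^2\binom Li^2\binom{L+M}i^{-1}$. The claim follows because $\operatorname{Law}(S+B)\ge b\operatorname{Bin}(L+M,\frac12)$. $\blacksquare$

Now let $\mu<2$. Restrict to any closed box, and repeat Steps 2 and 3 with $\delta_1=n^{-\mu/2-\epsilon}$ and $\delta_2=\delta_3=n^{-\epsilon}$. For small $\epsilon$, each cell again has probability $\omega(1/n)$.

In Step 4, take $\psi$ uniform and change all $K$ groups at once. A pool is now just a count of ones. Accordingly, the record keeps only the sum $S+B$, where $S$ counts the ones among the $cK$ fast users of $\mathcal G$, and $B$ counts the ones among the $cM$ designated fair bits. The rest of the record is as before.

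Identify a binary marginal with its mean. Then
$$\mathbb E[Z_v\mid X=x]=q_v+\operatorname{Cov}(X,Z_v)\,\frac{x-p}{p(1-p)},$$
and the covariance depends only on $R$. Averaging over $\mathcal G$ preserves $\sum_{g,v}q_{g,v}$. So, given the slow symbols, the means of $S$ in the two experiments differ by $O(\delta_1)$. The entries of the laws are bounded below, so Lemma 2 applies. The total relative entropy is at most $C(m\delta_1^2+m/M^2)\to0$. This proves perfect privacy for all $\mu<2$. $\blacksquare$

## Appendix B: Proofs of No Privacy

We give estimators that do not depend on $P_1$. For almost every $P$ with $\mu>\mu^*(P)$, we show that the error probability given $P_1=P$ vanishes. Dominated convergence then gives no privacy on $\mathcal K$. Write $p,q_1,\dots,q_c$ for the marginals of $P$, and $\gamma=\gamma(P)$. Each estimator accepts some slow traces and outputs the $k$th symbol of an accepted one. We must show that, with high probability, only the trace of user 1 is accepted.

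### A. Screening the Slow Traces

Put $\delta_1=m^{-1/2}\log n$. Keep the slow traces whose empirical law is within $\delta_1$ of $p$ in sup norm. By Hoeffding's inequality, with probability $1-o(1)$ user 1 is kept, and every kept trace belongs to a *near* group, meaning $\|p_j-p\|_\infty\le2\delta_1$.

The expected number of other near groups is $O(n\delta_1^d)$, which vanishes if $\mu>2/d$. This settles every case in which the exponent is $2/d$.

From now on, $(2/d+c\gamma)/s<\mu\le2/d$. Put
$$\delta_2=\frac{\min\{1,(n\delta_1^d)^{-1/(cd)}\}}{\log n}=n^{-(2/d-\mu)/(2c)+o(1)}.$$
For some $\epsilon>0$ and all large $n$,
$$n\delta_1^d\delta_2^{cd}\to0,\qquad\delta_2^{-2}\le n^{\mu-\gamma-\epsilon}.\tag{5}$$
By the first relation and the bounded density of the marginals, it suffices to check each kept trace's friends' marginals to within $O(\delta_2)$.

### B. Reading the Friends' Marginals from the Pools

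Choose $h\le\log^2n$ with $h+2c-1\le\ell$. Cut each epoch into as many blocks of length $h+2c-1$ as possible. This gives $B=n^{\mu+o(1)}$ blocks, which are i.i.d. given the laws $P_g$.

Within a block, let $x$ be the first $h$ symbols of a slow trace. Split each pool word as $z=(z',z'')$, with $z'$ of length $h$. For $A\subseteq\mathcal A^h\times\mathcal A^h$, $a\in\mathcal A$ and $0\le i\le2c-1$, define
$$\phi(x,z)=\mathbf 1\{(x,z')\in A\}\,\mathbf 1\{z''_1=\dots=z''_i=a\},$$
$$T_i(a)=\sum_{z\in\text{pool}}\phi(x,z)-\sum_{g,v}\mathbb E_{z\sim q_{g,v}^{h+2c-1}}\,\phi(x,z).$$
The adversary can compute $T_i(a)$, since it knows all marginals.

Suppose the trace belongs to group $j$, and let $P_{j,v}$ be the law of $(X,Z_v)$ in that group. Other groups contribute zero to the mean, and $z''$ is independent of $(x,z')$. Thus
$$\mathbb E\,T_i(a)=\sum_{v=1}^c\kappa_{j,v}\,q_{j,v}(a)^i,\qquad\kappa_{j,v}=P_{j,v}^h(A)-(p_j\otimes q_{j,v})^h(A).\tag{6}$$

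Let $\rho(A)=\max_{z'}p^h\{x:(x,z')\in A\}$. For a near group, $p_j^h\le2p^h$ when $n$ is large. Given the data of group $j$, the contributions of the other groups are independent and centered. Each has unconditional second moment at most $2c^2\rho(A)$. Group $j$ itself has second moment at most $c\sum_v(|\kappa_{j,v}|+4\rho(A))$. Hence
$$\operatorname{Var}T_i(a)\le C\Big(\sum_v|\kappa_{j,v}|+n\rho(A)\Big),$$
where $C$ depends only on $s$.

Split the blocks into $\lceil\log^2n\rceil$ equal batches, discarding any remainder, and let $\hat T_i(a)$ be the median of the batch averages. By Chebyshev's and Hoeffding's inequalities, except with probability $e^{-(\log^2n)/8}$,
$$|\hat T_i(a)-\mathbb ET_i(a)|\le\sqrt{\sigma\Big(\sum_v|\kappa_{j,v}|+n\rho(A)\Big)},\qquad\sigma=\frac{\log^3n}B=n^{-\mu+o(1)}.\tag{7}$$
We use only polylogarithmically many sets $A$. So, with probability $1-o(1)$, (7) holds for all of them, all $a$ and $i$, and all near groups. We work on this event.

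For a joint type $Q$ with type class $\mathcal T_Q$, the standard bound on conditional type classes [15] gives
$$\rho(\mathcal T_Q)\le e^{-hD(Q\|p\otimes Q_Z)}.\tag{8}$$

### C. Pairs with $\ell\ge2$ and $\tau<\infty$

Take $h=\ell-1$, and let $A$ range over all joint type classes. Write $q=q_1$, and let $\kappa(Q)$ be the weight in (6) for group 1 and $A=\mathcal T_Q$.

**Lemma 3.** If $P\ne p\otimes q$, then
$$\max_Q\ \min\Big\{|\kappa(Q)|,\ \frac{\kappa(Q)^2}{n\rho(\mathcal T_Q)}\Big\}\ge n^{-\gamma-o(1)}.$$

*Proof.* Suppose first that $\tau=0$, so that $\gamma=1$. The type is a sufficient statistic, so
$$\sum_Q|\kappa(Q)|=\|P^h-(p\otimes q)^h\|_1\ge\|P-p\otimes q\|_1>0.$$
There are $n^{o(1)}$ types and $\rho\le1$, which proves the claim.

Now let $\tau>0$. Fix a positive law $Q$ with $\sum Q\log\frac P{p\otimes q}\ne0$. Such laws are dense, because this linear functional is positive at $Q=P$. Take types $Q_n\to Q$. The ratio $(p\otimes q)^h(\mathcal T_{Q_n})/P^h(\mathcal T_{Q_n})$ tends to $0$ or $\infty$. Hence, for large $n$,
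$$|\kappa(Q_n)|\ge\tfrac12P^h(\mathcal T_{Q_n})=n^{-\tau D(Q\|P)+o(1)}.$$
Together with (8), this bounds the minimum below by $n^{-F(Q)-o(1)}$, where
$$F(Q)=\max\big\{\tau D(Q\|P),\ 1+2\tau D(Q\|P)-\tau D(Q\|p\otimes Q_Z)\big\}.$$
Equivalently, $F(Q)=\max_{0\le t\le1}\{t+\tau G(Q,t)\}$ with
$$G(Q,t)=D(Q\|P)+t\sum_{x,z}Q(x,z)\log\frac{Q_Z(z)}{W(z|x)}.$$

The function $G$ is continuous, convex in $Q$ and affine in $t$. By the minimax theorem,
$$\min_QF(Q)=\max_{0\le t\le1}\big\{t+\tau\min_QG(Q,t)\big\}.$$
Put $V_z=\sum_xp(x)W(z|x)^{1+t}$. Minimizing $G$ over $Q(x|z)$ leaves $\sum_zQ_Z(z)\log\big(Q_Z(z)^{1+t}/V_z\big)$. The minimum of this over $Q_Z$ is
$$-(1+t)\log\sum_zV_z^{1/(1+t)}=-tI_{1+t}.$$
Thus $\min F=\gamma$. Continuity of $F$ and density of the admissible laws $Q$ complete the proof. $\blacksquare$

Put $\eta=\sigma/\delta_2^2$ and $\theta(Q)=\max\{\eta,\sqrt{\eta\,n\rho(\mathcal T_Q)}\}$. Accept a kept trace if, for some $Q$,
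$$|\hat T_0|\ge\theta(Q)\quad\text{and}\quad\big|\hat T_1(a)/\hat T_0-q(a)\big|\le8\delta_2\ \text{ for all }a.$$

For a near group $j$ with weight $\kappa$, the bound $e$ on the right of (7) satisfies
$$e\le\delta_2\big(\sqrt{\eta|\kappa|}+\theta\big)\le2\delta_2\max\{\theta,|\kappa|\}.$$
If $|\hat T_0|\ge\theta$, then $e\le2\delta_2(|\hat T_0|+e)$, so $e\le4\delta_2|\hat T_0|$ for large $n$. By (6), the ratio $\hat T_1(a)/\hat T_0$ is then within $8\delta_2$ of $q_{j,1}(a)$.

Consequently, an accepted trace has $\|q_{j,1}-q\|_\infty\le16\delta_2$. By (5), the probability that another near group satisfies this is $O(n\delta_1^d\delta_2^d)\to0$.

Finally, (5) gives $\eta\le n^{-\gamma-\epsilon+o(1)}$. By Lemma 3, some type has $|\kappa(Q)|\ge2\theta(Q)$. For that type, the trace of user 1 has $|\hat T_0|\ge\theta(Q)$, and it is accepted. $\blacksquare$

### D. Groups with $\tau=0$ or $\tau=\infty$

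Here one set $A$ suffices.

- If $r=2$, $\tau=0$ and $\ell\ge2c$, take $h=1$ and $A=\{(1,1)\}$. Then $\kappa_{1,v}=\operatorname{Cov}(X,Z_v)$, which is nonzero for almost every $P$. Also $n\rho(A)\le n=n^\gamma$.
- If $\tau=\infty$, take $h=\lfloor\min\{\ell,\log^2n\}/2\rfloor$. Let $A$ be the set of pairs whose empirical mutual information is at least $\sqrt{(\log n)/h}$. The divergence in (8) is at least the mutual information of $Q$, so $\rho(A)\le(h+1)^{r^2}e^{-\sqrt{h\log n}}$. Hence $n\rho(A)\le1=n^\gamma$ for large $n$. For almost every $P$ we have $I(X;Z_v)>0$ for all $v$, so $\kappa_{1,v}\to1$ by the law of large numbers.

In both cases, (5) and (7) show that all estimation errors are $o(\delta_2/\log n)$.

We now use Prony's method. Fix $a\in\{1,\dots,d\}$. From the means (6) of group $j$, form
$$H_j=[\mathbb ET_{i+i'}(a)]_{0\le i,i'<c},\qquad b_j=(\mathbb ET_{c+i}(a))_{0\le i<c}.$$
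Let $\hat H_j,\hat b_j$ be their estimates. Let $\pi_j$ be the vector of non-leading coefficients of $\prod_v(y-q_{j,v}(a))$. By (6),
$$H_j\pi_j+b_j=0.$$
The adversary knows $\pi_1$. It accepts a kept trace if, for every $a$, the least singular value of $\hat H_j$ is at least $1/\log n$ and $\|\hat H_j\pi_1+\hat b_j\|_2\le\delta_2/\log n$.

For almost every $P$, the numbers $q_1(a),\dots,q_c(a)$ are distinct for each $a$. Then $H_1=V\operatorname{diag}(\kappa_{1,v})V^{\mathsf T}$ with $V$ a fixed invertible Vandermonde matrix. Its least singular value is bounded away from zero, so the trace of user 1 is accepted.

If the trace of group $j$ is accepted, then
$$\|\hat H_j(\pi_1-\pi_j)\|_2\le\|\hat H_j\pi_1+\hat b_j\|_2+\|\hat H_j\pi_j+\hat b_j\|_2\le2\delta_2/\log n,$$
so $\|\pi_1-\pi_j\|_2\le2\delta_2$. Simple roots are locally Lipschitz functions of the coefficients. Thus, for each $a$, the vector $(q_{j,v}(a))_v$ is within $O(\delta_2)$ of a permutation of $(q_v(a))_v$. The probability that another near group has this property is $O\big(n\,(c!)^d\delta_1^d\delta_2^{cd}\big)$, which vanishes by (5). $\blacksquare$

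Appendices A and B together prove Theorems 1–3.
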